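# Breaking the Curse of Horizon without a Model of the State

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling can evaluate any policy on any observation space, but its variance is exponential in the horizon $H$. Marginalized estimators avoid this by modeling the state with a table, known features or a realizable function class. We show that no such model is needed when the environment is time-invariant and has finite rank $d$. This includes low-rank MDPs with unknown features and POMDPs with $d$ hidden states. If the logging probabilities are recorded and are at least $1/\tau$, the value of any history-dependent policy can be estimated from $n$ episodes with error $(d\tau H)^{O(d)}\cdot\widetilde O(n^{-1/2})$. The bound does not depend on the observation space. It needs no realizability, state coverage, observability or mixing assumption. A lower bound shows that the exponent $O(d)$ is optimal. As a consequence, any finite class of history-dependent policies can be learned agnostically from offline data, with sample complexity polynomial in $H$ for fixed rank.

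## 1 Introduction

*Off-policy evaluation* (OPE) asks how well a policy would perform, given data collected under another policy. For tabular MDPs, Yin and Wang (2020) gave an estimator whose finite-sample error matches the Cramér–Rao bound to leading order. They named three obstacles between that result and applications: unobserved states, continuous states, and error in the value function approximation. This paper treats the three together.

**Problem setup.** An episode is a word $w=z_1\cdots z_H$ of steps $z_t=(o_t,a_t)$. The observation $o_t$ lies in an arbitrary measurable space $\mathcal O$, and the action $a_t$ lies in a set $\mathcal A$ of size $A\ge2$. A policy draws $a_t$ given $z_1,\dots,z_{t-1},o_t$. Rewards are recorded in the observations, so the return is a known function $R(w)\in[0,H]$. Given independent episodes from a logging policy $\mu$, we want to estimate $v^\pi=\mathbb E_\pi[R]$ for a known target policy $\pi$.

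**Existing methods.** Importance sampling (IS; Precup et al., 2000) uses only the logging probabilities. If these are at least $1/\tau$, its variance can be of order $\tau^H$.

Marginalized methods remove this curse of horizon (Liu et al., 2018; Xie et al., 2019; Yin and Wang, 2020; Kallus and Uehara, 2020; Duan and Wang, 2020). They need a small observed state space or correctly specified function approximation. Methods for POMDPs with large observation spaces also need a realizable class, together with coverage and revealing conditions (Uehara et al., 2023; Zhang and Jiang, 2025).

The closest work is that of Dann et al. (2021). They evaluate a *stationary, memoryless* policy with $(AH)^{O(d)}/\epsilon^2$ episodes and no function class, provided that its transition matrix has rank $d$. Their proof applies the Cayley–Hamilton theorem to that one matrix. Giving the policy a clock multiplies the rank by up to $H$, so their bound then becomes exponential in $H$. This matters because optimal finite-horizon policies generally depend on time, and under partial observation they depend on the history.

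**Our goal.** We want an estimator that, like IS, accepts every policy and knows nothing about the observations, yet has root-$n$ error polynomial in $H$.

### 1.1 Summary of results

Such an estimator exists for all time-invariant environments of bounded rank.

| Method | Target policy | Model supplied to the learner | Dependence on $H$ |
|---|---|---|---|
| IS | any | none | $\tau^H$ |
| Yin and Wang (2020) | Markov | finite observed state | polynomial, under coverage |
| Zhang and Jiang (2025) | any | realizable model class | polynomial, under coverage and revealing |
| Dann et al. (2021) | stationary, memoryless | none | $(AH)^{O(d)}$ |
| **Theorem 3.1** | **any** | **none** | $(d\tau H)^{O(d)}$ |

Theorem 3.2 shows that an exponent of order $d$ is necessary with only three observations. Passing to an arbitrary observation space therefore costs at most logarithms and a constant factor in the exponent, once $H$ is large compared with $d^2$. We also obtain agnostic offline learning and an extension to infinite action spaces. The guarantees are statistical, and we do not claim an efficient algorithm.

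**Key proof ingredients.** The environment cannot be learned in total variation, because no observation need appear twice. We instead fit a rank-$d$ system supported on the sampled observations, using short tests built from the target policy. The main step is a lifting lemma. It replaces a system by one that the policy can barely distinguish from it, and in which agreement on tests implies agreement in total variation. Chaining these replacements gives the root-$n$ rate.

### 1.2 Other related work

**Hardness.** For time-varying dynamics there are exponential lower bounds under several coverage conditions (Jia et al., 2024; Jajoo, 2026). Kwon et al. (2024) obtain polynomial horizon dependence for mixtures of a fixed number of tabular MDPs.

**Models built from samples.** Fonteneau et al. (2013) splice logged transitions under Lipschitz assumptions. Krishnamurthy et al. (2025) build a policy emulator on sampled states of a Block MDP, using resets and a simulator.

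**Techniques.** That short words determine a finite-rank system is classical (Paz, 1971). Uniform polynomial bounds on matrix products were conjectured by Epperlein and Wirth (2023); see Colbrook and Stepaniants (2026, Theorem 2.1) for a resolution. Lemma B.3 is a bound of this type for matrices of functions, and we claim no novelty for its constant-matrix case. We also use sample compression (Littlestone and Warmuth, 1986) and Maurey's sparsification (Pisier, 1981). The duality in the lifting lemma is inspired by proofs of the dense model theorem (Reingold et al., 2008; Gowers, 2010). Analysis through a fictitious estimator follows Xie et al. (2019) and Yin and Wang (2020).

## 2 Method

### 2.1 Problem description

Let $\pi(w)$ be the product of the action probabilities of $\pi$ along $w$. Fix a $\sigma$-finite measure $do$ on $\mathcal O$, which the learner need not know. Integrals over words include sums over actions.

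An environment is a measurable function $f\ge0$ on words of all lengths. It satisfies $f(\emptyset)=1$, the value $f(w,o):=f(w\,(o,a))$ does not depend on $a$, and $\int f(w,o)\,do=f(w)$. Under $\pi$, the first $t$ steps have density $\pi(w)f(w)$.

**Assumption 2.1 (Time-invariant rank $d$).** There are a row $x\in\mathbb R^d$, a column $y\in\mathbb R^d$ and a measurable map $z\mapsto T(z)\in\mathbb R^{d\times d}$ such that, for every word,
$$f(z_1\cdots z_t)=xT(z_1)\cdots T(z_t)y=:xT_wy.$$

The learner knows only $d$. This is the predictive state, or observable operator, form of a process (Jaeger, 2000; Littman et al., 2001). There are two main examples.

- A POMDP with $d$ hidden states, transition matrices $P_a$ and arbitrary emission densities $e_s$ has $T(o,a)=\mathrm{diag}(e_s(o))P_a$.
- An MDP with transition density $\phi(o,a)^\top\eta(o')$, for unknown $k$-dimensional $\phi$ and $\eta$, has $T(o,a)=\eta(o)\phi(o,a)^\top$. One more coordinate accounts for the initial distribution. Appending Bernoulli rewards with arbitrary unknown means to the next observation gives $d\le2k+1$.

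**Assumption 2.2 (Recorded logging probabilities).** After every history, $\mu$ gives each action probability at least $1/\tau$. The probabilities of the logged actions are recorded.

In particular $\tau\ge A\ge2$. Throughout, $C$ is a universal constant and $K$ is a quantity of the form $(d\tau H)^{Cd}$. Both may change from line to line.

### 2.2 Spliced-IS estimator

We use $2n$ episodes, with $n\ge2$. Set
$$D=2d,\qquad t_0=c_0D,\qquad N=(2H+3)^D,\qquad \gamma=\frac1{25AD^8H},$$
where $c_0$ is the universal integer of Lemma B.4. If $H\le t_0$ we use ordinary IS, so assume $H>t_0$.

**Pool systems.** From each of the first $n$ episodes, take the observation at an independent uniform time in $\{1,\dots,t_0+1\}$. These observations $o^1,\dots,o^n$ form the *pool*. Repeated values count as separate pool points, and on the pool $do$ means counting measure.

Call a matrix function $T$ *$\theta$-bounded* in a norm on rows if
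$$\int\max_a\|uT(o,a)\|\,do\le\theta\|u\|\qquad\text{for all }u.$$
A *pool system* is a $d$-dimensional triple $(x,T,y)$, with $T$ defined on pool steps, such that in some norm $T$ is $(1+1/H)$-bounded, $\|x\|\le1$ and $\|y\|_*\le1$. Its entries may be negative.

**Scripts and slices.** A *script* of length $t$ is a deterministic machine with $N$ states and a start state. For each time and state, it specifies a pool point to emit. For each time, state and action, it specifies a sign and a next state.

We identify a script with a function $X$ on pool words. If $w$ is consistent with the script, $X(w)$ is the product of the signs along $w$. Otherwise $X(w)=0$. The scripts of length zero are the numbers $\pm1$.

Let $F(w)=\pi(w)R(w)/H$. For scripts $X,Y$ of total length $H-1$, define the *slice*
$$\sigma(z)=\sum_{w,w'}X(w)\,F(w\,z\,w')\,Y(w'),\qquad z\in\mathcal O\times\mathcal A.$$
A slice records how the target policy responds to one step in a fixed context. Action probabilities sum to one against any deterministic machine, so $|\sigma|\le1$.

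**Tests.** Let $J$ range over $1,2,4,\dots,J_\star$, where $J_\star$ is the first power of two that is at least $\sqrt n$. Put $m_J=\lceil2J^2\gamma^{-2}\log(2An^3)\rceil$. Let $\mathcal L_J$ consist of the functions
$$\mathrm{clip}_{[-1,1]}\Big(\frac J{2m_J}\sum_{i=1}^{m_J}\sigma_i\Big),\qquad\sigma_1,\dots,\sigma_{m_J}\text{ slices}.$$

We also need some nonlinear combinations of these. Appendix B.5 defines a data-independent set $\mathcal X$ of at most $e^K$ maps from $[-1,1]^{A\times D\times D}$ to itself. For a $D\times D$ matrix $\Psi$ of functions, write $\Psi(o)=(\Psi(o,a))_{a\in\mathcal A}$. The class $\mathcal C_J$ contains, for each scale $J'\le J$, the set $\mathcal L_{J'}$ and all functions
$$(o,a)\mapsto\chi(\Psi(o))_{a,i,k},\qquad\chi\in\mathcal X,\quad\Psi\text{ with entries in }\mathcal L_{J'}.$$

**Construction of the estimator.** For a test $\psi$, write $T_\psi=\int\sum_a\psi(o,a)T(o,a)\,do$. From the last $n$ episodes, compute the short IS estimates
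$$\widehat f(\psi_1,\dots,\psi_t)=\frac1n\sum_{i=n+1}^{2n}\frac{\psi_1(z_1^{(i)})\cdots\psi_t(z_t^{(i)})}{\mu(z^{(i)}_1\cdots z^{(i)}_t)}.$$
Choose a pool system $(\widehat x,\widehat T,\widehat y)$ that minimizes, up to $1/n$,
$$\mathrm{Loss}(x,T,y)=\max_J\ \max_{0\le t\le t_0}\ \max_{\psi_1,\dots,\psi_t\in\mathcal C_J}\frac{\big|xT_{\psi_1}\cdots T_{\psi_t}y-\widehat f(\psi_1,\dots,\psi_t)\big|}{J}.\tag{1}$$
Searching a fixed countable dense set makes this choice measurable. The estimate is
$$\widehat v^\pi=\mathrm{clip}_{[0,H]}\sum_{w}\pi(w)R(w)\,\widehat x\widehat T_w\widehat y,$$
where the sum is over pool words of length $H$.

## 3 Main Results

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every observation space and every history-dependent policy $\pi$, with probability at least $3/4$,*
$$|\widehat v^\pi-v^\pi|\le(d\tau H)^{Cd}\,\frac{\log^2n}{\sqrt n}.$$

**Theorem 3.2.** *Let $d\ge4$ and $H\ge8d$, and let $\mu$ be uniform. There are a target policy and two POMDPs, each with $d$ hidden states and three observations, such that every estimator based on $n$ episodes satisfies, in one of them,*
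$$\mathbb E(\widehat v-v^\pi)^2\ge\frac{H^2}{C}\min\Big\{1,\ \frac1n\Big(\frac{AH^2}{768d^2}\Big)^{d-3}\Big\}.$$

All proofs are in the appendix.

**Remark 3.3 (Minimax rate).** For uniform logging, $d\ge4$, $H\ge768d^2$ and small $\epsilon$, the number of episodes needed for error $\epsilon$ is $(AH)^{\Theta(d)}/\epsilon^2$, up to powers of $\log(1/\epsilon)$. Compared with IS, the rank takes the place of the horizon in the exponent.

**Remark 3.4 (The assumptions are needed).** Without time invariance, a combination lock with two hidden states per step requires $A^{\Omega(H)}$ episodes (Krishnamurthy et al., 2016). Without recorded logging probabilities, uniformly consistent estimation on arbitrary observation spaces fails already for a single decision (Robins and Ritov, 1997).

### 3.1 Building blocks of the analysis

**Fictitious pool system.** Restricting the true matrices to the pool and reweighting them gives a pool system that the learner cannot compute. It has nearly the true value and a small loss (Lemma B.6). The coverage needed for this is automatic: the observation density under any policy, at any time up to $H$, is at most $K$ times the density of a pool point. It remains to compare two pool systems that nearly agree on short tests.

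**From short words to long words.** If the two systems agreed in total variation on short words, a bound on matrix products would extend the agreement to length $H$ at a cost of $K$ (Lemmas B.3 and B.4). Our tests give much less than total variation. The policy may also use all $H$ observations jointly. Several perturbations that are each small on slices therefore need not have a joint effect as small as the product of their sizes.

**Lifting and chaining.** At each scale $J$, Lemma B.8 changes the pair of systems by $K/J$ as measured by slices. After this change, the tests in $\mathcal C_J$ control total variation. These tests are estimated to accuracy about $J/\sqrt n$. In the difference between consecutive scales the two quantities multiply, so each scale contributes about $1/\sqrt n$.

### 3.2 A high-probability bound with data splitting

Let $\Pi$ be a finite class of history-dependent policies. Split the data into $\lceil8\log(2|\Pi|/\delta)\rceil$ equal folds, and let $\widehat v^\pi_{\rm split}$ be the median of the fold estimates.

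**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, with probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}|\widehat v^\pi_{\rm split}-v^\pi|\le(d\tau H)^{Cd}\,\log^2n\,\sqrt{\frac{\log(2|\Pi|/\delta)}n}.$$

### 3.3 Some interpretations

**Long-run values from short experiments.** The estimator reads only the first $O(d)$ steps of each episode. Experiments of that length determine values at any horizon, at a polynomial cost in precision.

**Connection to model-free lower bounds.** Zhang and Jiang (2025) prove an exponential lower bound for estimators that query $\pi$ only on logged histories. They avoid it by assuming a realizable model class. Theorem 3.1 shows that, for fixed time-invariant rank, it is enough to query $\pi$ on histories spliced from logged observations.

**Infinite action spaces.** As in Xie et al. (2019), a bound on the importance ratios can replace finiteness of $\mathcal A$.

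**Corollary 3.6.** *Let $\mathcal A$ be any measurable space, and let Assumption 2.1 hold. Suppose that $\mu(\cdot\mid o)$ is known, stationary and memoryless, and that $\pi(\cdot\mid w,o)\le\tau\mu(\cdot\mid o)$ for all $w,o$. Then some estimator has error at most $(2d\tau H\log 2n)^{Cd}/\sqrt n$ with probability at least $3/4$.*

## 4 Discussion

**From evaluation to agnostic offline learning.** By Theorem 3.5, the maximizer of $\widehat v^\pi_{\rm split}$ is within $\epsilon$ of the best policy in $\Pi$ after
$$(d\tau H)^{O(d)}\cdot\widetilde O\big(\log(|\Pi|/\delta)/\epsilon^2\big)$$
episodes. The class need not contain a good policy. The general bound for such classes is $A^H\log|\Pi|/\epsilon^2$, up to polynomial factors (Kearns et al., 1999).

**Open problems.** We do not know whether the same guarantee can be attained in polynomial time for fixed $d$. The best constant in the exponent is also open. Finally, Theorem 3.1 does not recover the efficiency result of Yin and Wang (2020) when the state happens to be small, observed and well covered. An estimator with both guarantees would be of interest.

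## 5 Conclusion

In a time-invariant environment of finite rank, the curse of horizon can be broken without knowing how the observations relate to the state. Every policy can be evaluated at the root-$n$ rate, up to logarithms, and the optimal power of $H$ is proportional to the rank.

# Appendix

## A Standard facts and a concentration lemma

Every norm on a real space of dimension at most $D$ has the following properties.

- **Auerbach.** In some basis, $\|u\|_\infty\le\|u\|\le\|u\|_1$.
- **John.** Some Euclidean norm $q$ satisfies $\|u\|\le q(u)\le\sqrt D\|u\|$. By passing to a quotient, the same holds for seminorms.
- **Nets.** The unit ball has an $\epsilon$-net of at most $(1+2/\epsilon)^D$ points, and lies in $(1-\epsilon)^{-1}$ times its convex hull. In particular, it contains points $u_1,\dots,u_N$ such that it lies in $(1+1/H)\,\mathrm{conv}\{u_q\}$.

A family of functions built from the pool has *complexity* $\ell$ if it is indexed by a fixed set of size at most $e^\ell$, and each member is a fixed measurable function of its argument and of at most $\ell$ pool points with fixed indices.

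There are at most $2(H+1)N\,(n(2N)^A)^{NH}$ scripts of length at most $H$, and each uses at most $NH$ pool points. So scripts and slices have complexity $K\log n$. Consequently,
$$\text{products of at most $t_0$ tests from $\mathcal C_J$ have complexity }KJ^2\log^2n.\tag{2}$$

**Lemma A.1 (Compression).** *Let $\nu$ be the law of a pool point. Consider a family of functions $G:\mathcal O\to[-1,1]$ of complexity $\ell\ge\log2n$. With probability at least $1-1/n$, every member satisfies*
$$\Big|\frac1n\sum_jG(o^j)-\int G\,d\nu\Big|\le4\sqrt{\ell/n}.$$

*Proof.* The claim is trivial if $\ell\ge n$. Otherwise fix a member and condition on the pool points it uses. These contribute at most $2\ell/n\le2\sqrt{\ell/n}$ to the deviation. By Hoeffding's inequality, the other points contribute more than $2\sqrt{\ell/n}$ with probability at most $2e^{-2\ell}$. A union bound finishes the proof. ∎

## B Proof of the main theorem

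We write $\langle\cdot,\cdot\rangle$ for the integral of a pointwise product. For matrix-valued functions it also sums over entries.

### B.1 A norm for the true system

**Lemma B.1.** *After deleting a null set of observations, the representation in Assumption 2.1 can be chosen with a norm in which $T$ is $1$-bounded, $\|y\|_*\le1$, and $\|xT_w\|=f(w)$ for all $w$.*

*Proof.* Restrict to the span of the rows $xT_w$. Define seminorms
$$\|u\|_{(0)}=|uy|,\qquad\|u\|_{(t+1)}=\int\max_a\|uT(o,a)\|_{(t)}\,do.$$
By induction, $\|xT_w\|_{(t)}=f(w)$. So each $\|u\|_{(t)}$ is bounded uniformly in $t$.

On the span we have $uy=\int uT(o,a)y\,do$. This gives $\|u\|_{(0)}\le\|u\|_{(1)}$, and by induction the sequence is nondecreasing. By monotone convergence, its limit satisfies $\int\max_a\|uT(o,a)\|\,do=\|u\|$.

The null space of the limit annihilates $y$, and it is invariant under $T(o,a)$ for almost every $o$. Pass to the quotient. If needed, pad with zero coordinates to restore dimension $d$. ∎

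### B.2 Products of matrices of functions

If $X$ and $Y$ are functions of $s$ and $t$ steps, $XY$ denotes the function $(w,w')\mapsto X(w)Y(w')$ of $s+t$ steps. Matrix products and powers are read in this way. Thus $xT^ty$ is the function $w\mapsto xT_wy$ on words of length $t$.

Consider norms $[\![\cdot]\!]$ on scalar functions of $t\le H$ steps, equal to the absolute value when $t=0$. Call them *admissible* if the following hold.

1. For one-step functions, $[\![\xi]\!]=\int\max_a|\xi(o,a)|\,do$.
2. $[\![XY]\!]\le[\![X]\!]\,[\![Y]\!]$.
3. If $T_1,\dots,T_t$ are $(1+9/H)$-bounded in a common norm of dimension at most $D$, then $[\![uT_1\cdots T_tv]\!]\le2e^{10}\|u\|\|v\|_*$.

For a matrix, put $[\![X]\!]=\sum_{i,k}[\![X_{ik}]\!]$. This is again submultiplicative.

The *variation norm* $\int do_1\max_{a_1}\cdots\int do_t\max_{a_t}|X|$ is admissible, and it dominates $\int\pi(w)|X(w)|\,dw$ for every policy. With one observation and one action it is the absolute value. So results about admissible norms also apply to constant matrices, for every $H$.

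On the pool, the *script norm* is the norm whose unit ball is the convex hull of the scripts.

**Lemma B.2.** *The script norm is admissible.*

*Proof.* A one-step script is a point mass in $o$ times an arbitrary sign function of $a$. This gives property 1. Concatenating two scripts gives a script, which gives property 2.

For property 3, take the net $u_1,\dots,u_N$ of Appendix A, and let $\theta=1+9/H$. For each time $j$ and state $q$, choose a distribution $p_{jq}$ on the pool with $\max_a\|u_qT_j(o,a)\|\le\theta p_{jq}(o)$. There are then distributions $\kappa_{jqoa}$ on states such that
$$u_qT_j(o,a)=\theta(1+1/H)\,p_{jq}(o)\sum_{q'}\kappa_{jqoa}(q')\,u_{q'}.$$

Draw a random script as follows. Draw the start state $q$ so that $u=(1+1/H)\|u\|\,\mathbb Eu_q$. Independently for each $(j,q)$, draw the emitted point $o\sim p_{jq}$, and for each action draw the next state $q'\sim\kappa_{jqoa}$. All signs are $+1$ except at the last step, where the sign has conditional mean $u_{q'}v/\|v\|_*$.

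The expectation of this script is $uT_1\cdots T_tv$ divided by $\theta^t(1+1/H)^{t+1}\|u\|\|v\|_*$. The divisor is at most $2e^{10}\|u\|\|v\|_*$. ∎

**Lemma B.3 (Products).** *Let $[\![\cdot]\!]$ be admissible and $t\le H$. Let $T_1,\dots,T_t$ have size at most $D$ and be $(1+8/H)$-bounded in a common norm. If $[\![T_j]\!]\le\Lambda$ for all $j$ in some basis, with $\Lambda\ge1$, then in that basis*
$$[\![T_1\cdots T_t]\!]\le(CD^4\Lambda H)^D.$$

*Proof.* An orthogonal change of basis changes $[\![\cdot]\!]$ by a factor of at most $D$. By John's theorem, after such a change we have $[\![T_j]\!]\le D\Lambda$ and
$$\|u\|\le\|uB\|_2\le\sqrt D\|u\|,\qquad B=\mathrm{diag}(b_1\ge b_2\ge\cdots>0).$$

Put $\kappa=2e^{10}D^{5/2}$ and $L=\kappa D\Lambda H$. Divide the indices into consecutive blocks by cutting wherever $b_i/b_{i+1}>L$. Let $G=\mathrm{diag}(g_i)$, where $g_i/g_{i+1}=\min(b_i/b_{i+1},L)$.

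Write $T_j=U_j+E_j$, where $E_j$ keeps the entries $(i,k)$ with $k$ in a later block than $i$. On these entries, $b_k/b_i$ and $g_k/g_i$ are at most $1/L$. Hence
$$[\![B^{-1}E_jB]\!]\le\frac1{\kappa H},\qquad[\![G^{-1}E_jG]\!]\le\frac1{\kappa H}.$$
By the first bound and property 1, $E_j$ is $(1/H)$-bounded. So $U_j$ is $(1+9/H)$-bounded.

Let $U$ be any product of consecutive $U_j$, possibly empty. The rows of $B^{-1}$ have norm at most $1$, and the columns of $B$ have dual norm at most $\sqrt D$. Property 3 therefore gives $[\![B^{-1}UB]\!]\le\kappa$. The matrix $U$ is block lower triangular, and on its nonzero entries $g_k/g_i\le b_k/b_i$. Hence $[\![G^{-1}UG]\!]\le\kappa$ too.

Expanding the product according to the positions of the factors $E_j$ gives
$$[\![G^{-1}T_1\cdots T_tG]\!]\le\sum_r\binom tr\kappa^{r+1}(\kappa H)^{-r}\le e\kappa.$$
Undoing $G$ costs at most $L^{D-1}$, and undoing the orthogonal change costs $D$. ∎

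### B.3 A basis adapted to short tests

Put $\lambda=(2AD)^2$.

**Lemma B.4.** *There is a universal integer $c_0$ with the following property. Let $(x,T,y)$ have dimension at most $D$, with $T$ $2$-bounded in some norm. Let $\mathcal C$ be a set of tests bounded by $1$, and put*
$$\Delta=\max_{0\le t\le c_0D}\ \sup_{\psi_j\in\mathcal C}|xT_{\psi_1}\cdots T_{\psi_t}y|.$$
*For every $\epsilon>0$ there is a basis in which*
$$|x_i|\le\Delta+\epsilon,\qquad|y_i|\le1,\qquad\sup_{\psi\in\mathcal C}|\langle T_{ik},\psi\rangle|\le\lambda.$$

*Proof.* Each $T_\psi$ has operator norm at most $2A$. For $\epsilon'>0$, define the norm
$$\rho(u)=\sup_{t\ge0}\ \sup_{\psi_j\in\mathcal C}\lambda^{-t}|uT_{\psi_1}\cdots T_{\psi_t}y|+\epsilon'\|u\|.$$
It satisfies $\rho(uT_\psi)\le\lambda\rho(u)$ and $|uy|\le\rho(u)$. In an Auerbach basis for $\rho$, the bounds on $y$ and $T$ hold, and $|x_i|\le\rho(x)$.

It remains to bound $\rho(x)$. Apply Lemma B.3 to the constant matrices $T_{\psi_j}/(2A)$, with $t$ in place of $H$. This gives
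$$\lambda^{-t}|xT_{\psi_1}\cdots T_{\psi_t}y|\le\Big(\frac{2A}\lambda\Big)^t(CD^6\lambda t)^D\rho(x)\le\big(Cs\,\lambda^{5-s/2}\big)^D\rho(x),\qquad s=t/D.$$
Since $\lambda\ge4$, this is at most $\rho(x)/2$ once $s$ exceeds a universal $c_0$. Therefore $\rho(x)\le\max\{\Delta,\rho(x)/2\}+\epsilon'\|x\|$. Take $\epsilon'$ small. ∎

### B.4 The fictitious pool system

In this subsection, $(x,T,y)$ is the true system with the norm of Lemma B.1. The law $\nu$ of a pool point has density
$$h(o)=\frac1{t_0+1}\sum_{t=0}^{t_0}\int_{|w|=t}\mu(w)f(w,o)\,dw.$$

**Lemma B.5 (Automatic coverage).** *For every policy $\pi'$, every $t<H$ and every $o$,*
$$\int_{|w|=t}\pi'(w)f(w,o)\,dw\le Kh(o).$$

*Proof.* Fix an action $a$, and apply Lemma B.4 to $(x,T,T(o,a)y)$ with all measurable tests bounded by $1$. Since $f\ge0$ and $\mu(w)\ge\tau^{-|w|}$, we have $\Delta\le\tau^{t_0}(t_0+1)h(o)$.

In the resulting basis, every entry of $T$ has variation norm at most $\lambda$. By Lemma B.3, the function $w\mapsto f(w,o)$ has variation norm at most $K(\Delta+\epsilon)$. Let $\epsilon\to0$. ∎

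Let $M(o)=\max_a\|T(o,a)\|_{\rm op}$. Expanding in an Auerbach basis shows that $\int M\le d$. So the set
$$\mathcal G=\{o:h(o)>0,\ M(o)\le\sqrt n\,h(o)\}$$
satisfies $\nu(\mathcal G^c)\le d/\sqrt n$. Define
$$\widetilde T(o^j,a)=\frac{\mathbf 1\{o^j\in\mathcal G\}}{n\,h(o^j)}\,T(o^j,a).$$

**Lemma B.6.** *Suppose $n\ge K$.*

*(a) With probability at least $15/16$, $(x,\widetilde T,y)$ is a pool system in the norm of Lemma B.1.*

*(b) Fix a policy $\pi'$, a length $t\le H$, and a family of $[-1,1]$-valued functions $g$ of $t$ steps with complexity $\ell\ge\log2n$. Put $F_g(w)=\pi'(w)g(w)$. On the event in (a), except with probability $1/n$, every $g$ satisfies*
$$|\langle F_g,x\widetilde T^ty\rangle-\langle F_g,xT^ty\rangle|\le K\sqrt{\ell/n}.$$

*Proof.* (a) For $\|u\|\le1$, the sum $\sum_j\max_a\|u\widetilde T(o^j,a)\|$ is an average of independent variables in $[0,\sqrt n]$ with mean at most $1$. By Bernstein's inequality, it exceeds $1+1/(4H)$ with probability at most $\exp(-\sqrt n/(48H^2))$.

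Take a union bound over a $1/(4H)$-net of the unit ball. The sum is a seminorm in $u$, so its supremum over the ball is at most $(4H+1)/(4H-1)\le1+1/H$.

(b) Put $T^\circ=T\mathbf 1_{\mathcal G}$. By Lemma B.5, replacing $T$ by $T^\circ$ changes the pairing by at most $HK\nu(\mathcal G^c)\le K/\sqrt n$.

Now replace $T^\circ$ by $\widetilde T$ one position at a time, starting from the last. At position $s$, the earlier factors are $T^\circ$ and the later ones are $\widetilde T$. Work in an Auerbach basis $(e_i)$. The change at position $s$ is
$$\sum_i\Big(\frac1n\sum_jG_{i,Y_i}(o^j)-\int G_{i,Y_i}\,d\nu\Big),\qquad Y_i=e_i\widetilde T^{\,t-s}y,$$
where
$$G_{i,Y}(o)=\frac{\mathbf 1_{\mathcal G}(o)}{h(o)}\int_{|w|=s-1}\sum_a\big(xT^\circ_wT(o,a)\big)_i\sum_{w'}F_g\big(w\,(o,a)\,w'\big)Y(w')\,dw.$$

On the event in (a), Lemma B.2 shows that $Y_i$ has script norm at most $2e^{10}$. Since $G_{i,Y}$ is linear in $Y$, it suffices to bound the deviation when $Y$ is a script.

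In that case the sum over $w'$ is at most $\pi'(w\,(o,a))$ in absolute value. The $i$-th coordinate is at most $f(w,o)$ in absolute value, by Lemma B.1. Lemma B.5 then gives $|G_{i,Y}|\le K$. As $g,s,i$ and the script vary, these functions have complexity at most $\ell+K\log n\le K\ell$. Apply Lemma A.1. ∎

### B.5 The lifting lemma

All functions in this subsection are restricted to the pool. For a one-step function $\xi$, let $\|\xi\|_1=\sum_{o,a}|\xi(o,a)|$. Let $\mathcal C_J^+$ be $\mathcal C_J$ together with all functions bounded by $1/n$. Define the seminorms
$$\omega(\xi)=\max_{\sigma\text{ slice}}|\langle\xi,\sigma\rangle|,\qquad p_J(\xi)=\max_{\psi\in\mathcal C_J^+}|\langle\xi,\psi\rangle|.$$

Let $\mathcal B_J$ be the set of functions in $J\cdot\mathrm{conv}(\text{slices})$ that are bounded by $1$ on the pool. The slices are closed under negation, so linear programming duality gives
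$$k_J(\xi):=\max_{\psi\in\mathcal B_J}\langle\xi,\psi\rangle=\min_e\big\{\|e\|_1+J\omega(\xi-e)\big\}.\tag{3}$$

**Lemma B.7 (Sparsification).** *Every $\psi\in\mathcal B_J$ is within $\gamma$ of a member of $2\mathcal L_J$, uniformly on the pool. Moreover, $k_J\le4p_J$.*

*Proof.* Write $\psi=J\,\mathbb E\sigma$ for a random slice $\sigma$. Let $\psi'$ be $J$ times the average of $m_J$ independent copies. By Hoeffding's inequality, $|\psi'-\psi|\le\gamma$ on all $nA$ pool steps, except with probability $n^{-2}$. On this event, clipping leaves $\psi'/2$ unchanged. This proves the first claim.

Since $\mathbb E\psi'=\psi$, the function $\psi/2-\mathbb E\,\mathrm{clip}(\psi'/2)$ is bounded by $Jn^{-2}/2\le1/n$. Hence $|\langle\xi,\psi/2\rangle|\le2p_J(\xi)$. ∎

**The maps $\mathcal X$.** Put $b=8AD^2$. A parameter $\vartheta$ consists of:

- a linear map $P$ on $D\times D$ matrices, with coefficients in $[-1,1]$;
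- weights $\alpha_1,\dots,\alpha_N\in[0,b]$;
- rows $u_1,\dots,u_N$ and columns $v_1,\dots,v_N$ in $[-1,1]^D$.

For arrays in $\mathbb R^{A\times D\times D}$, with entrywise norms and with $P$ acting on each of the $A$ matrices, define
$$\varphi(Z)=\sum_q\alpha_q\max_{a,l}|u_qZ_av_l|,$$
$$\mathcal E_\vartheta(\Psi,\Psi')=\|P(\Psi-\Psi')\|_\infty+\max_{\|Z\|_1\le1}\big(\langle Z,\Psi'\rangle-\varphi(Z)\big).$$
Both terms of $\mathcal E_\vartheta$ are nonnegative.

On the set where $\|\Psi\|_\infty\le2$ and $\|\Psi'\|_\infty\le b$, the function $\mathcal E_\vartheta$ is $D^2$-Lipschitz in $\Psi$ and $K$-Lipschitz in $\vartheta$, for the sup norm. The parameter has at most $K$ coordinates. So there is a grid of at most $e^K$ parameters such that rounding $\vartheta$ to the grid changes $\mathcal E_\vartheta$ by at most $\gamma$. Let $\mathcal X$ consist of the maps
$$\chi_\vartheta(\Psi)=\frac1b\operatorname*{argmin}_{\|\Psi'\|_\infty\le b}\mathcal E_\vartheta(2\Psi,\Psi'),\qquad\vartheta\text{ in the grid}.$$
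We take the minimizer of least Euclidean norm, so these maps are Borel.

For a constant matrix $Q$, write $Q\cdot T=\sum_{i,k}Q_{ik}T_{ik}$.

**Lemma B.8 (Lifting).** *Let $T$ be a $D\times D$ matrix function on the pool that is $(1+1/H)$-bounded in some norm. For each scale $J$ there is a matrix function $S_J$, $(1+8/H)$-bounded in the same norm, such that for every constant matrix $Q$,*
$$\|Q\cdot S_J\|_1+J\,\omega(Q\cdot T-Q\cdot S_J)\le\frac{9AD^4}{\gamma}\,p_J(Q\cdot T).\tag{4}$$

The entries of $T$ in any basis have the form $Q\cdot T$. So (4) applies entrywise in every basis.

*Proof.* Work in an Auerbach basis, and put $\theta=1+1/H$. Then $\sum_{i,k}\|T_{ik}\|_1\le2AD^2$.

*Step 1: separate the directions that the tests detect.* Apply John's theorem to the seminorm $Q\mapsto p_J(Q\cdot T)$, and diagonalize the resulting quadratic form. This gives a Frobenius-orthonormal basis $Q_1,\dots,Q_{D^2}$ such that, with $\xi_r=Q_r\cdot T$,
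$$|c_r|\,p_J(\xi_r)\le D\,p_J(Q\cdot T)\qquad\text{whenever }Q=\textstyle\sum_rc_rQ_r.\tag{5}$$
We have $T=\sum_r\xi_rQ_r$ and $\|Q_r\|_1\le D$.

Call $r$ *small* if $p_J(\xi_r)\le\gamma$, and *large* otherwise. Let $V$ be the span of the $Q_r$ with $r$ large, and let $P$ be the orthogonal projection onto $V$.

*Step 2: approximate $T$ by a bounded system with values in $V$.* Take the nets of Appendix A: $(u_q)$ for the unit ball and $(v_l)$ for the dual ball. Let $\mathcal U$ be the set of $V$-valued functions $U$ satisfying
$$\sum_o\max_{a,l}|u_qU(o,a)v_l|\le\theta\qquad\text{for all }q.\tag{6}$$
Each $U\in\mathcal U$ is $\theta^3$-bounded, so $\|U_{ik}\|_1\le8A$. Thus $\mathcal U$ is compact and convex. The function $T$ satisfies (6), but it need not take values in $V$.

We claim that some $U\in\mathcal U$ satisfies
$$\sum_{i,k}k_J(T_{ik}-U_{ik})\le\gamma':=25AD^5\gamma=\frac1{D^3H}.\tag{7}$$
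By the minimax theorem, it suffices to show that every matrix $\Psi$ with entries in $\mathcal B_J$ satisfies
$$\langle T,\Psi\rangle\le\max_{U\in\mathcal U}\langle U,\Psi\rangle+\gamma'.$$

Fix $\Psi$. The point $U=0$ is strictly feasible in (6), so Lagrange duality applies. It gives weights $\alpha_q\ge0$ such that
$$\max_{U\in\mathcal U}\langle U,\Psi\rangle=\theta\sum_q\alpha_q,\qquad\langle Z,\Psi(o)\rangle\le\varphi(Z)\quad\text{for all }Z\in V^A\text{ and all pool points }o.$$
In particular, $\sum_q\alpha_q\le b$. Let $\vartheta=(P,\alpha,u,v)$.

By the Hahn–Banach theorem, for each $o$ there is an array $\Psi'(o)$ with $P\Psi'(o)=P\Psi(o)$ and $\langle Z,\Psi'(o)\rangle\le\varphi(Z)$ for all $Z$. Its entries are bounded by $\sum_q\alpha_q\le b$, and $\mathcal E_\vartheta(\Psi(o),\Psi'(o))=0$.

We next replace $\Psi'$ by a matrix of tests. Round $\vartheta$ to a grid point $\bar\vartheta$. By Lemma B.7, choose $\bar\Psi$ with entries in $\mathcal L_J$ and $\|2\bar\Psi-\Psi\|_\infty\le\gamma$. Put $\Psi''(o)=b\,\chi_{\bar\vartheta}(\bar\Psi(o))$. Its entries lie in $b\,\mathcal C_J$. The two approximations change $\mathcal E$ by at most $2D^2\gamma$, so
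$$\mathcal E_\vartheta(\Psi(o),\Psi''(o))\le4D^2\gamma\qquad\text{for all pool points }o.\tag{8}$$

Now decompose
$$\langle T,\Psi\rangle=\langle T,\Psi''\rangle+\langle T,P(\Psi-\Psi'')\rangle+\sum_{r\text{ small}}\langle\xi_r,\,Q_r\cdot(\Psi-\Psi'')\rangle.$$

- By (8) and (6), the first term is at most $\sum_o\varphi(T(o))+8AD^4\gamma\le\theta\sum_q\alpha_q+8AD^4\gamma$.
- By (8), the second term is at most $8AD^4\gamma$.
- For small $r$, Lemma B.7 gives $|\langle\xi_r,\Psi_{ik}\rangle|\le4\gamma$, and the definition of $p_J$ gives $|\langle\xi_r,\Psi''_{ik}\rangle|\le b\gamma$. So the third term is at most $D^3(4+b)\gamma\le9AD^5\gamma$.

Adding these bounds proves (7).

*Step 3: correct the remainder.* By (7), $k_J(\xi_r-Q_r\cdot U)\le\gamma'$ for every $r$. Let $e_r$ attain the minimum in (3) for this function, and set
$$S_J=U+\sum_re_rQ_r.$$
Since $\|e_r\|_1\le\gamma'$, the added term is $D^3\gamma'$-bounded. Hence $S_J$ is bounded with constant $\theta^3+1/H\le1+8/H$.

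Consider the left side of (4) for $Q=Q_r$.

- If $r$ is small, then $Q_r\cdot U=0$, and the left side equals $k_J(\xi_r)\le4p_J(\xi_r)$.
- If $r$ is large, the left side is at most $8AD+\gamma'\le(9AD/\gamma)\,p_J(\xi_r)$.

For general $Q$, sum over the $D^2$ basis elements and use (5). ∎

### B.6 Proof of Theorem 3.1

If $H\le t_0$, ordinary IS has variance at most $H^2\tau^H/n\le K/n$, and Chebyshev's inequality applies. If $n<K$, the claimed bound exceeds $H$ for a suitable $C$. So assume $H>t_0$ and $n\ge K$.

**Step 1: the fictitious system has small loss and nearly the true value.** Given the pool, $\widehat f(\psi_1,\dots,\psi_t)$ is an average of independent variables bounded by $\tau^{t_0}$. Its mean is the true value of $xT_{\psi_1}\cdots T_{\psi_t}y$. By (2) and Hoeffding's inequality, all these estimates at scale $J$ are accurate to $KJ\log n/\sqrt n$, except with probability $1/n$.

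Apply Lemma B.6(b) with $\pi'$ uniform and $g=\psi_1\cdots\psi_t$, and multiply by $A^t\le K$. The fictitious system then reproduces the same quantities to the same accuracy. Apply the lemma once more with $\pi'=\pi$ and $g=R/H$.

In total there are $O(t_0\log n)$ exceptional events of probability $1/n$, and one of probability $1/16$. So with probability at least $3/4$, the fictitious system is a pool system and
$$\mathrm{Loss}(x,\widetilde T,y)\le\frac{K\log n}{\sqrt n},\qquad\Big|\langle F,x\widetilde T^Hy\rangle-\frac{v^\pi}H\Big|\le\frac{K\log n}{\sqrt n}.\tag{9}$$
The fitted system satisfies the same loss bound. The rest of the proof is deterministic.

**Step 2: form the difference system.** Let
$$\bar x=(x,-\widehat x),\qquad\bar T=\mathrm{diag}(\widetilde T,\widehat T),\qquad\bar y=(y;\widehat y).$$
In the sum of the two norms, $\bar T$ is $(1+1/H)$-bounded, $\|\bar x\|\le2$ and $\|\bar y\|_*\le1$. It remains to bound $\langle F,\bar x\bar T^H\bar y\rangle$.

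Let $\Delta_J$ be the quantity $\Delta$ of Lemma B.4 for this system and the tests $\mathcal C_J^+$. A product containing a test bounded by $1/n$ contributes at most $2(2A)^{t_0}/n$. All other products are controlled by the two losses. Hence
$$\Delta_J\le\frac{KJ\log n}{\sqrt n}.\tag{10}$$

**Step 3: chain the lifts.** Let $S_J$ be the lifts of $\bar T$ from Lemma B.8. Write
$$\bar T^H=S_1^H+\sum_{J<J_\star}\big(S_{2J}^H-S_J^H\big)+\big(\bar T^H-S_{J_\star}^H\big).\tag{11}$$
From now on, $[\![\cdot]\!]$ is the script norm. For scalar functions of total length $H$, the definitions of scripts and slices give
$$|\langle F,X\rangle|\le[\![X]\!],\qquad|\langle F,X\xi Y\rangle|\le[\![X]\!]\,\omega(\xi)\,[\![Y]\!].\tag{12}$$
We bound each term of (11) in its own basis.

*Middle terms.* Use the basis of Lemma B.4 for $\mathcal C_{2J}^+$. In it,
$$|\bar x_i|\le\Delta_{2J}+\epsilon,\qquad|\bar y_i|\le1,\qquad p_J(\bar T_{ik})\le p_{2J}(\bar T_{ik})\le\lambda.$$
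Put $\Lambda=9AD^6\lambda/\gamma$, which is polynomial in $A$, $D$ and $H$. By (4),
$$[\![S_J]\!]\le\Lambda,\qquad[\![S_{2J}]\!]\le\Lambda,\qquad\omega\big((S_{2J}-S_J)_{ik}\big)\le2\Lambda/J.$$
Lemma B.3 gives $[\![S_J^t]\!]\le K$ and $[\![S_{2J}^t]\!]\le K$ for all $t\le H$. Also,
$$S_{2J}^H-S_J^H=\sum_{t=1}^HS_{2J}^{t-1}(S_{2J}-S_J)S_J^{H-t}.$$
Apply (12), let $\epsilon\to0$, and use (10):
$$\big|\langle F,\bar x(S_{2J}^H-S_J^H)\bar y\rangle\big|\le\frac{K\Delta_{2J}}J\le\frac{K\log n}{\sqrt n}.$$

*First term.* In the basis of Lemma B.4 for $\mathcal C_1^+$, the same argument gives $[\![S_1^H]\!]\le K$. So this term contributes at most $K\Delta_1\le K\log n/\sqrt n$.

*Last term.* Use an Auerbach basis of the sum norm. In it, $|\bar x_i|\le2$, $|\bar y_i|\le1$ and $p_{J_\star}(\bar T_{ik})\le\|\bar T_{ik}\|_1\le2A\le\lambda$. Repeat the argument for the middle terms with the pair $\bar T,S_{J_\star}$. This term contributes at most $K/J_\star\le K/\sqrt n$.

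There are $O(\log n)$ terms in (11), so
$$|\langle F,\bar x\bar T^H\bar y\rangle|\le K\log^2n/\sqrt n.$$
Combine this with (9) and multiply by $H$. Clipping to $[0,H]$ cannot increase the error. ∎

## C Proofs of the remaining results

**Proof of Theorem 3.2.** We use a slowly advancing chain, as Dann et al. (2021) do in their lower bound for learning. Put $m=d-3$ and $p=8m/H$. The hidden states are $0,\dots,m$, which all emit a blank, and two absorbing states that are observed. One absorbing state pays $1$ per step, and all other rewards are $0$. The process starts at $0$.

Action $1$ moves state $i<m$ to $i+1$ with probability $p$, and otherwise leaves the state unchanged. Any other action leads from $i$ to an absorbing state. In model $\theta\in\{0,1\}$, it leads to the paying state with probability $\frac12+\theta\epsilon\mathbf 1\{i=m\}$, where $\epsilon\le1/2$.

Let $q_t=\mathbb P(\mathrm{Bin}(t,p)\ge m)\le\binom tmp^m$. The target plays action $1$ for $s=\lfloor H/2\rfloor$ steps and then plays another action. Since $sp\ge3m$, we have $q_s\ge1/2$. At least $H/4$ steps remain, so the two values differ by at least $\epsilon H/8$.

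Under uniform logging, the first action other than $1$ occurs at step $t+1$ with probability at most $A^{-t}$. Only the outcome of that action depends on $\theta$. So the divergence for one episode satisfies
$$\mathrm{KL}(P_1\|P_0)\le4\epsilon^2\sum_tA^{-t}q_t^2\le4\epsilon^2p^{2m}\Big(\sum_t\binom tmA^{-t/2}\Big)^2=\frac{4\epsilon^2p^{2m}A^{-m}}{(1-A^{-1/2})^{2m+2}}.$$
Since $(1-A^{-1/2})^{-2}\le12$, this is at most $48\epsilon^2\big(768m^2/(AH^2)\big)^m$. Choose
$$\epsilon^2=\min\Big\{\frac14,\ \frac1{96n}\Big(\frac{AH^2}{768m^2}\Big)^m\Big\}.$$
By Pinsker's inequality, the laws of the two datasets are within total variation $1/2$. So in one of the two models, any estimator errs by at least $\epsilon H/16$ with probability at least $1/4$. ∎

**Proof of Theorem 3.5.** Let $k$ be the number of folds. If $n<2k$, the bound is trivial. Otherwise apply Theorem 3.1 to each fold, with $\lfloor n/k\rfloor$ in place of $n$. For a fixed policy, the folds fail independently, each with probability at most $1/4$. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-k/8}\le\delta/|\Pi|$. A union bound over $\Pi$ finishes the proof. ∎

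**Proof of Corollary 3.6.** Put $m=\lceil2\tau\log(nH)\rceil$. Define a new environment whose observation is $o$ together with independent proposals $a^1,\dots,a^m\sim\mu(\cdot\mid o)$. Its actions are the indices $i\le m$, and action $i$ executes $a^i$. With base measure $do\prod_j\mu(da^j\mid o)$, it is represented by the matrices $T(o,a^i)$. So it satisfies Assumption 2.1 with the same $d$.

To simulate uniform logging in the new environment, place each logged action at a uniformly random index and draw the other proposals afresh. Assumption 2.2 then holds with $m$ in place of $\tau$.

Define the new target policy by rejection sampling. It accepts each proposal with probability $\tau^{-1}\,d\pi/d\mu$ and plays the first accepted one. If none is accepted, it plays index $1$. An accepted proposal has law $\pi$, and at each step none is accepted with probability $(1-1/\tau)^m\le1/(nH)$. The value therefore changes by at most $H/n$. Apply Theorem 3.1 to the new environment. ∎
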